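# Poissonian versus Periodic Sampling in the Stabilization of Linear Symmetric Matrix-Valued Impulsive Systems

Claude

*Autonomous unpublished manuscript*

### The Largest Advantage of Poissonian Sampling Is Linear in the Dimension, up to a Logarithm

**Abstract.** Linear matrix-valued systems describe the second-order moment of sampled-data plants with multiplicative noise, under Poissonian as well as periodic sampling. We compare the sampling rates that the two schemes need for the mean-square stabilization of a linear time-invariant plant by state feedback, the gains being chosen separately for each scheme. Suppose that a plant of order $n$ can be stabilized by Poissonian sampling with rate $\lambda$. We prove that, for every $f_0\ge\lambda$, the frequencies in $[f_0,2f_0]$ at which periodic sampling cannot stabilize it have measure $O(n\lambda\log(2nf_0/\lambda))$, with an absolute constant. In particular, some frequency of size $O(\lambda n\log 2n)$ is stabilizing, whatever the matrices of the plant. Conversely, we construct single-input plants for which every stabilizing frequency is at least a constant multiple of $\lambda n$. With several inputs, a loss linear in $n$ persists for periodic patterns having any fixed number of samples per period. The loss disappears when the length of the pattern is unrestricted. The upper bound also preserves decay rates and extends to Markov jump systems.

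## 1. Introduction

Consider the plant
$$dx=(A_0x+B_0u)\,dt+\sum_{i=1}^N(A_ix+B_iu)\,dW_i,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m,\tag{1}$$
where the $W_i$ are independent Wiener processes and the input is held constant between sampling instants. Briat [1] treats such plants as linear systems on the cone of positive semidefinite matrices. He obtains stabilization conditions for Poissonian sampling in his Section 3.5.4, and for periodic sampling of the same plant in his Section 5.5.3. The two conditions are not compared there, which leaves the following question.

*If Poissonian sampling with rate $\lambda$ can stabilize a plant, how fast must the best periodic sampler be?*

Without noise the answer is trivial. A stabilizable plant remains stabilizable under periodic sampling except at a discrete set of pathological periods [2], so arbitrarily low frequencies can be used. Poissonian sampling is then worse: the plant $\dot x=x+u$ requires $\lambda>2$. Noise changes this picture, because a nearly pathological period calls for large control actions, and these feed the noise. Isolated pathological periods can therefore widen into intervals, which may cover a whole range of periods.

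It has long been known that irregular sampling counteracts aliasing. Poissonian sampling is alias-free for spectral estimation [3], and suitable nonuniform patterns preserve controllability [4]. The closest earlier observation is that of De Koning [5], who pointed out that random sampling may restore stabilizability; see [6] for a survey of randomly sampled control. For periodic sampling with multiplicative noise, a given plant and period can be tested through matrix inequalities [1, 7] or, for control-dependent noise, through the recent Riccati-type condition of Cheng and Chen [8]. To our knowledge, it was not known whether Poissonian sampling can beat all periodic samplers by an unbounded factor, nor whether this factor is bounded in a fixed dimension.

We answer both questions. Let $\lambda_\star$ and $f_\star$ be the infima of the Poissonian rates and of the periodic frequencies at which (1) is mean-square stabilizable by sampled-data state feedback. Let $\chi(n)$ be the supremum of $f_\star/\lambda_\star$ over all plants of order $n$ with $0<\lambda_\star<\infty$. We prove that
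$$\frac{\lfloor n/4\rfloor}{8\pi}\le\chi(n)\le C\,n\log(2n)\tag{2}$$
for an absolute constant $C$. The logarithmic gap is left open. The constant given by the proof is large, so (2) describes an order of growth and is not a design rule.

The upper bound is the main result. It places no restriction on the norms of the matrices, the number of inputs, the number of noise channels or the stability margin. The plant may thus be arbitrarily fast compared with the sampler, and the usual arguments based on a small sampling period do not apply. We instead express aliasing through a nonnegative spectral density whose total mass is at most the dimension, and average over the frequency.

Several ingredients adapt known ideas. The use of a Poisson equation and its Dirichlet form follows the theory of additive functionals of Markov processes [9], here combined with Kadison's inequality [10]. The logarithm comes from a dyadic decomposition of Rademacher–Menshov type. Lemma 2.3 is in the spirit of the estimates for exponential polynomials in [11, 12]. The lower bound uses a classical difference basis [13].

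**Outline.** Section 2 contains preliminary results. Section 3 proves the upper bound for matrix-valued impulsive systems. Section 4 applies it to sampled-data plants and proves the lower bounds.

**Notations.** $\mathbb S^d$ is the space of real symmetric $d\times d$ matrices, with the order $\preceq$ and the inner product $\langle U,V\rangle=\operatorname{tr}(UV)$. Adjoints are marked by $*$, and $\mathcal I$ is the identity operator. The Euclidean and spectral norms are $|\cdot|$ and $\|\cdot\|$. For a process $\xi$ we write $\|\xi\|_2^2=\int\mathbb E|\xi(t)|^2dt$. The Fourier transform is $\hat g(\omega)=\int g(t)e^{-2\pi\mathrm i\omega t}dt$. The sampling period $h$ and the frequency $f$ are always related by $h=1/f$.

## 2. Preliminaries

We consider operators on $\mathbb S^d$ of the form
$$\mathcal C(X)=A_0X+XA_0^{\mathsf T}+\sum_{i=1}^NA_iXA_i^{\mathsf T}.\tag{3}$$
The additional term $\mu X$ used in [1] can be absorbed in $A_0$. The maps $e^{t\mathcal C}$, $t\ge0$, preserve positive semidefiniteness. The following facts are standard; see [1, Sections 3.2 and 4.2] and [14].

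**Proposition 2.1.** *The following statements hold.*

*(a) An operator of the form (3) is Hurwitz stable if and only if $\mathcal C^*(P)\prec0$ for some $P\succ0$.*

*(b) A linear map $\mathcal D$ preserving positive semidefiniteness is Schur stable if $\mathcal D^*(P)\prec P$ for some $P\succ0$.*

The next lemma averages the harmonics of the sampling frequency.

**Lemma 2.2.** *If $\varphi\ge0$ is integrable on $\mathbb R$ and $f_0>0$, then*
$$\int_{f_0}^{2f_0}\sum_{k\ne0}\varphi(kf)\,df\le\int_{\mathbb R}\varphi .$$

*Proof.* After the substitutions $\omega=kf$, the value $\varphi(\omega)$ has the weight $\sum_{x/2<k\le x}1/k$, where $x=|\omega|/f_0$. If $k_0$ is the least integer larger than $x/2$, this sum has at most $k_0$ terms, each at most $1/k_0$. ◇

We also need a quadrature estimate that does not depend on the location of the exponents.

**Lemma 2.3.** *Let $\mathcal G$ be a Hurwitz stable operator on a real space of dimension $r$, and let $\ell>0$. There is a measurable function $\varepsilon:(0,\infty)\to[0,\infty]$ with the following properties.*

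*(a) $\int_{f_0}^{2f_0}\varepsilon(f)\,df\le4r^2/\ell$ for all $f_0>0$.*

*(b) Let $g(t)$ be a linear functional of $e^{t\mathcal G}$ that is nonnegative for $t\ge0$. Whenever $\varepsilon(f)<\infty$,*
$$\int_{2\ell}^\infty g\le h\sum_{k\ge0}g(kh)+\varepsilon(f)\int_0^\infty g .$$

*Proof.* Let $\Lambda_s(t)=\max(0,1-|t|/s)$, so that $0\le\hat\Lambda_s\le s$ and $\int\hat\Lambda_s=1$. List the eigenvalues of $\mathcal G$, with multiplicity, as $\mu_j=a_j+2\pi\mathrm i\omega_j$. With $s=\ell/r$, define
$$\psi_j(t)=\frac{\Lambda_s(t)e^{2\pi\mathrm i\omega_jt}}{\int\Lambda_s(\tau)\cosh(a_j\tau)\,d\tau}.$$
The denominator is at least $s$. Hence $0\le\hat\psi_j\le1$ and $\int\hat\psi_j\le r/\ell$. Moreover, $\int\psi_j(t)e^{-\mu_jt}dt=1$.

Define $\psi$ by $\hat\psi=1-\prod_j(1-\hat\psi_j)$. It is a signed sum of convolutions of the $\psi_j$, so it is continuous and supported in $[-\ell,\ell]$. It satisfies $0\le\hat\psi\le\sum_j\hat\psi_j$, whence $\int\hat\psi\le r^2/\ell$. The entire function
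$$1-\int\psi(t)e^{-zt}dt=\prod_j\Big(1-\int\psi_j(t)e^{-zt}dt\Big)$$
is divisible by the characteristic polynomial of $\mathcal G$. By the Cayley–Hamilton theorem, $g=\psi*g$.

Set $\varepsilon(f)=4\sum_{k\ne0}(\hat\Lambda_\ell*\hat\psi)(kf)$. Statement (a) follows from Lemma 2.2.

For (b), let $\operatorname{err}(v)=\int v-h\sum_kv(kh)$ and $\phi_p(t)=\Lambda_\ell(t-p\ell)$ for integers $p\ge2$. The Fourier transform of $\phi_p\,\psi(\cdot-\tau)$ is bounded in modulus by $\hat\Lambda_\ell*\hat\psi$. Poisson summation therefore gives $|\operatorname{err}(\phi_p\,\psi(\cdot-\tau))|\le\varepsilon(f)/4$, and
$$\operatorname{err}(\phi_pg)=\int_{(p-2)\ell}^{(p+2)\ell}g(\tau)\operatorname{err}\big(\phi_p\,\psi(\cdot-\tau)\big)\,d\tau\le\frac{\varepsilon(f)}4\int_{(p-2)\ell}^{(p+2)\ell}g .$$
Sum over $p\ge2$. The function $\sum_p\phi_p$ takes values in $[0,1]$, vanishes on $(-\infty,\ell]$ and equals one on $[2\ell,\infty)$. This gives (b). ◇

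## 3. Linear Matrix-Valued Symmetric Impulsive Systems

This section compares Poissonian and periodic impulses for a general matrix-valued system. Poissonian stabilizability is first used to build a lossless stochastic system. Theorem 3.6 shows that, for most frequencies, periodic samples control a component of its trajectories. A Riccati argument then yields the main result, Theorem 3.8.

### 3.1. Preliminaries

Let $\mathcal C$ be as in (3) and let $E$ be a real matrix with $d$ rows. We consider the system
$$\dot X(t)=\mathcal C(X(t)),\quad t\ne t_k,\qquad X(t_k^+)=\mathcal D_G(X(t_k)),\tag{4}$$
where $\mathcal D_G(X)=(I+EG)X(I+EG)^{\mathsf T}$ and the gain $G$ is to be designed. When the $t_k$ form a Poisson process with rate $\lambda$, the expectation of $X$ evolves with the generator $\mathcal C+\lambda(\mathcal D_G-\mathcal I)$ [1, Section 3.5]. This generator is again of the form (3).

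**Definition 3.1.** The system (4) is *Poisson stabilizable with rate $\lambda>0$* if $\mathcal C+\lambda(\mathcal D_G-\mathcal I)$ is Hurwitz stable for some $G$. A frequency $f$ is *stabilizing* if $\mathcal D_Ge^{h\mathcal C}$ is Schur stable for some $G$.

**Proposition 3.2.** *The following statements are equivalent.*

*(a) The system (4) is Poisson stabilizable with rate $\lambda$.*

*(b) In suitable coordinates on $\mathbb R^d$, we have $\mathcal C^*(I)\prec\lambda\Pi$, where $\Pi$ is the orthogonal projector onto the range of $E$.*

*In that case one can take $I+EG=I-\Pi$.*

*Proof.* Under (a), there is a $P\succ0$ with $\mathcal C^*(P)+\lambda(\mathcal D_G^*(P)-P)\prec0$. Choose coordinates in which $P=I$. Since $|(I+EG)z|\ge|(I-\Pi)z|$, we have $\mathcal D_G^*(I)\succeq I-\Pi$, and (b) follows. Conversely, the choice $EG=-\Pi$ gives $\mathcal D_G^*(I)=I-\Pi$, and Proposition 2.1(a) applies. ◇

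Until Theorem 3.8, we assume that (b) holds with $\lambda=1$. Set
$$F=A_0-\Pi,\qquad R=2\Pi-\mathcal C^*(I)=-\Big(F+F^{\mathsf T}+\sum_iA_i^{\mathsf T}A_i\Big)\succ\Pi .$$
Let $\Phi(t,s)$ be the random transition matrix of $dy=Fy\,dt+\sum_iA_iy\,dW_i$, with time ranging over $\mathbb R$. Define
$$\mathcal T_t(U)=\mathbb E[\Phi(t,0)^{\mathsf T}U\Phi(t,0)],\qquad M_\tau=\int_0^\tau\mathcal T_t(R)\,dt .$$
The maps $\mathcal T_t$ form an order-preserving semigroup on $\mathbb S^d$, and
$$\mathcal T_t(I)+M_t=I,\qquad\|\mathcal T_t(U)\|\le\|U\|,\qquad\mathcal T_t(U)^2\preceq\mathcal T_t(U^2).\tag{5}$$
The first relation follows by differentiation and implies the second. The third is Kadison's inequality. Here it follows from
$$a^{\mathsf T}\mathcal T_t(U)b=\mathbb E[(\Phi a)^{\mathsf T}U\Phi b]\le|a|\,\big(b^{\mathsf T}\mathcal T_t(U^2)b\big)^{1/2}.$$

We allow finitely many further Wiener processes, for which $A_i=0$. Given an adapted square-integrable input $\xi=(\xi_0,\xi_1,\dots)$, consider
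$$dy=\Big(Fy-R^{1/2}\xi_0-\sum_{i\ge1}A_i^{\mathsf T}\xi_i\Big)dt+\sum_{i\ge1}(A_iy+\xi_i)\,dW_i,\qquad\zeta=R^{1/2}y+\xi_0 .\tag{6}$$
By Itô's formula, this system is lossless:
$$\frac d{dt}\mathbb E|y|^2=\mathbb E|\xi|^2-\mathbb E|\zeta|^2 .\tag{7}$$

**Definition 3.3.** A *loop* is a solution $(y,\xi)$ of (6) on $\mathbb R$ that vanishes outside a bounded deterministic interval.

Every loop satisfies $\|\zeta\|_2=\|\xi\|_2$. We write $y_k=y(kh)$ and, for $t\ge kh$,
$$w_k(t)=y(t)-\Phi(t,kh)y_k,\qquad\zeta_k(t)=\zeta(t)-R^{1/2}\Phi(t,kh)y_k .$$
These are the state and the output of (6) when it starts from zero at time $kh$. Therefore
$$\mathbb E|w_k(t)|^2+\int_{kh}^t\mathbb E|\zeta_k|^2=\int_{kh}^t\mathbb E|\xi|^2 .\tag{8}$$

### 3.2. Aliasing estimates

Assume that $f\ge1$, and fix
$$\ell=d^3,\qquad\alpha=10^{-3}d^{-3},\qquad\mathcal S_t=e^{-\alpha t}\mathcal T_t=e^{t\mathcal G}.$$
Let $\varepsilon$ be the function given by Lemma 2.3 for $\mathcal G$ and $\ell$. Since $\dim\mathbb S^d\le d^2$,
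$$\int_{f_0}^{2f_0}\varepsilon(f)\,df\le4d .\tag{9}$$

Define two matrices that do not depend on $f$:
$$M=\int_0^\infty\mathcal S_t(R)\,dt,\qquad Z=\int_0^\infty\mathcal S_t^*(M^{-1})\,dt .$$
They satisfy $0\prec M\preceq I$, $Z\succ0$, $\mathcal S_t(M)\preceq M$ and $\mathcal S_t^*(Z)\preceq Z$. Since $\Pi\preceq R$,
$$\langle Z,\Pi\rangle\le\langle M^{-1},M\rangle=d .\tag{10}$$
This is why the final bound involves $d$ rather than the dimension $d(d+1)/2$ of the state space.

The sampling error is represented by
$$Y=\int_0^\infty\mathcal S_t(\Pi)\,dt-h\sum_{k\ge0}\mathcal S_{kh}(\Pi),\qquad\Gamma=\mathcal T_h(Y^2)-\mathcal T_h(Y)^2\succeq0,$$
and we measure it by
$$V(f)=\frac1h\big\langle Z,\ Y^2-\mathcal S_h(Y)^2\big\rangle .$$

**Lemma 3.4.** *The following statements hold.*

*(a) $V\ge0$, and $\int_{f_0}^{2f_0}(V+h^2)\,df\le4d$ for all $f_0\ge1$.*

*(b) $\|Y\|\le\sqrt V+h$ and $\langle Z,\Gamma\rangle\le2hV$.*

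*(c) If $\varepsilon(f)<\infty$, then $Y\preceq M_{2\ell}+\varepsilon(f)M$.*

*Proof.* **Proof of statement (a).** Equip $\mathbb S^d$ with the inner product $(U,U')_Z=\operatorname{tr}(ZUU')$. By (5),
$$\|\mathcal S_t(U)\|_Z^2\le\langle\mathcal S_t^*(Z),U^2\rangle\le\|U\|_Z^2 .$$
Thus $\mathcal Q(U)=-2(U,\mathcal GU)_Z$ is a nonnegative quadratic form, and $hV=\int_0^h\mathcal Q(\mathcal S_t(Y))\,dt\ge0$.

Let $c(t)=(\mathcal S_{|t|}(\Pi),\Pi)_Z$. If $U_1+\mathrm iU_2=(2\pi\mathrm i\omega-\mathcal G)^{-1}\Pi$, then
$$\hat c(\omega)=2(U_1,\Pi)_Z=\mathcal Q(U_1)+\mathcal Q(U_2)\ge0 .$$
The function $c$ decays exponentially and $\hat c(\omega)=O(\omega^{-2})$, so Fourier inversion and Poisson summation apply. By (10), $\int\hat c=c(0)\le d$.

Define
$$U(t)=\int_0^t\mathcal S_s(\Pi)\,ds,\qquad H(t)=\mathcal S_t(Y)+U(t)=\int_0^\infty\mathcal S_s(\Pi)\,ds-h\sum_{k\ge0}\mathcal S_{kh+t}(\Pi).$$
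Both functions solve $\dot H=\mathcal GH+\Pi$, and hence $\frac d{dt}\|H\|_Z^2=-\mathcal Q(H)+2(H,\Pi)_Z$. We have $H(0)=Y$, $H(h)=Y+h\Pi$ and $\int_0^hH=0$. It follows that
$$\int_0^h\mathcal Q(H)=-2h(Y,\Pi)_Z-h^2c(0)=h\Big(h\sum_{k\in\mathbb Z}c(kh)-\int_{\mathbb R}c\Big)=h\sum_{k\ne0}\hat c(kf).$$
Since $U(0)=0$, we also have $\int_0^h\mathcal Q(U)\le2\int_0^h(U,\Pi)_Z\le h^2c(0)$. The inequality $\mathcal Q(H-U)\le2\mathcal Q(H)+2\mathcal Q(U)$ now gives
$$V(f)\le2\sum_{k\ne0}\hat c(kf)+2hd .$$
By Lemma 2.2, the integral in (a) is at most $2d+2d\log2+\frac12\le4d$.

**Proof of statement (b).** We have
$$hV=\int_0^h\langle M^{-1},\mathcal S_t(Y^2)\rangle\,dt+\big\langle Z,\ \mathcal S_h(Y^2)-\mathcal S_h(Y)^2\big\rangle .$$
By $M^{-1}\succeq I$ and (5), the first term is at least $h\|\mathcal S_h(Y^2)\|\ge h\|\mathcal S_h(Y)\|^2$. The second is at least $e^{-\alpha h}\langle Z,\Gamma\rangle\ge\langle Z,\Gamma\rangle/2$. It remains to observe that
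$$\Delta:=Y-\mathcal S_h(Y)=\int_0^h\mathcal S_t(\Pi)\,dt-h\Pi\tag{11}$$
is the difference of two matrices lying between $0$ and $hI$, so that $\|\Delta\|\le h$.

**Proof of statement (c).** Apply Lemma 2.3(b) to $g(t)=v^{\mathsf T}e^{t\mathcal G}(\Pi)v$ for each $v\in\mathbb R^d$, and use $\Pi\preceq R$. ◇

### 3.3. A sampling inequality

The preceding estimates concern the free motion of (6). The next lemma extends them to driven trajectories. All sums over $k$ range over $\mathbb Z$.

**Lemma 3.5.** *Let $J\ge1$ be the integer with $1\le2^J\alpha h<2$. Every loop satisfies the following estimates.*

*(a) For all $\tau>0$,*
$$\sum_k\mathbb E[y_k^{\mathsf T}M_\tau y_k]\le4\Big(\frac\tau h+1\Big)\|\xi\|_2^2,\qquad\sum_k\mathbb E[y_k^{\mathsf T}My_k]\le\frac8{\alpha h}\|\xi\|_2^2 .$$

*(b)*
$$\sum_k\mathbb E[y_k^{\mathsf T}\Gamma y_k]\le132\,(J+2)(V+h^2)\,\|\xi\|_2^2 .$$

*Proof.* **Proof of statement (a).** By independence of the increments and (8),
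$$\mathbb E[y_k^{\mathsf T}M_\tau y_k]=\int_{kh}^{kh+\tau}\mathbb E|\zeta-\zeta_k|^2\le2\int_{kh}^{kh+\tau}\mathbb E\big[|\zeta|^2+|\xi|^2\big].$$
Each time belongs to at most $\tau/h+1$ of these intervals, which proves the first estimate. The second follows from $M=\int_0^\infty\alpha e^{-\alpha\tau}M_\tau\,d\tau$ and $\alpha h\le1$.

**Proof of statement (b).** For a random sequence $a$, write $\mathcal N(a)=\sum_k\mathbb E[a_k^{\mathsf T}\Gamma a_k]$. Let $y_k^{[p]}=\Phi(kh,(k-p)h)y_{k-p}$, and decompose the sampled sequence into $J+2$ terms:
$$y=(y-y^{[1]})+\sum_{j=0}^{J-1}\big(y^{[2^j]}-y^{[2^{j+1}]}\big)+y^{[2^J]}.\tag{12}$$
Set $\gamma(t)=\langle M^{-1},\mathcal S_t(\Gamma)\rangle$. Then
$$\mathcal S_t(\Gamma)\preceq\gamma(t)M\preceq\gamma(t)I,\qquad\int_0^\infty\gamma=\langle Z,\Gamma\rangle\le2hV .$$

The first term of (12) has the entries $w_{k-1}(kh)$. By (8) and $\|\Gamma\|\le\|Y\|^2$,
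$$\mathcal N(y-y^{[1]})\le2(V+h^2)\|\xi\|_2^2 .$$

For $p=2^j$ with $j<J$, we have
$$y_k^{[p]}-y_k^{[2p]}=\Phi(kh,(k-p)h)\,w_{k-2p}((k-p)h).$$
The function $\|\mathcal T_t(\Gamma)\|$ is nonincreasing and $\alpha ph<1$. Hence (8) gives
$$\mathcal N(y^{[p]}-y^{[2p]})\le p\,\|\mathcal T_{ph}(\Gamma)\|\,\|\xi\|_2^2\le\frac{2e}h\Big(\int_{ph/2}^{ph}\gamma\Big)\|\xi\|_2^2 .$$
The intervals of integration do not overlap, so these $J$ quantities add up to at most $4eV\|\xi\|_2^2$.

Finally, let $\tau=2^Jh\in[1/\alpha,2/\alpha)$. There is a $t\le\tau$ with $\gamma(t)\le2\alpha hV$. Therefore
$$\mathcal T_\tau(\Gamma)\preceq e^2\,\mathcal S_{\tau-t}(\gamma(t)M)\preceq2e^2\alpha hV\,M .$$
Statement (a) yields $\mathcal N(y^{[2^J]})\le16e^2V\|\xi\|_2^2$.

Since $2+4e+16e^2<132$, the Cauchy–Schwarz inequality applied to (12) proves (b). ◇

**Theorem 3.6 (Sampling inequality).** *There is an absolute constant $C_0$ with the following property. For every $f_0\ge1$, and every $f\in[f_0,2f_0]$ outside a set of measure at most $C_0d\log(2df_0)$, all loops satisfy*
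$$\|\Pi y\|_2^2\le4h\sum_k\mathbb E|\Pi y_k|^2+\tfrac14\|\xi\|_2^2 .\tag{13}$$

*Proof.* **Reduction to the sampling instants.** On $[kh,(k+1)h]$, write $y=\Phi(\cdot,kh)y_k+w_k$. By (11), $\int_0^h\mathcal T_t(\Pi)\,dt\preceq2(\Delta+h\Pi)$. Together with (8), this gives
$$\|\Pi y\|_2^2\le4h\sum_k\mathbb E|\Pi y_k|^2+4\sum_k\mathbb E[y_k^{\mathsf T}\Delta y_k]+2h\|\xi\|_2^2 .\tag{14}$$
We estimate the two parts of
$$\Delta=e^{-\alpha h}\big(Y-\mathcal T_h(Y)\big)+(1-e^{-\alpha h})Y .$$

**Estimate of the first part.** Let $\Phi_k=\Phi((k+1)h,kh)$ and $b_k=w_k((k+1)h)$, so that $y_{k+1}=\Phi_ky_k+b_k$. Shifting the index of summation gives
$$\sum_k\mathbb E\big[y_k^{\mathsf T}(Y-\mathcal T_h(Y))y_k\big]=\sum_k\mathbb E\big[2b_k^{\mathsf T}Y\Phi_ky_k+b_k^{\mathsf T}Yb_k\big].\tag{15}$$

Set $a_k=\mathcal T_h(Y)y_k$. We polarize (7) and apply it to $w_k$, which starts from zero, and to $\Phi(\cdot,kh)a_k$, which has zero input. This yields
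$$\mathbb E[b_k^{\mathsf T}\Phi_ka_k]+\int_{kh}^{(k+1)h}\mathbb E\big[\zeta_k^{\mathsf T}R^{1/2}\Phi(t,kh)a_k\big]dt=0 .$$
Subtract this expression from $\mathbb E[b_k^{\mathsf T}Y\Phi_ky_k]$. The Cauchy–Schwarz inequality and (8) give
$$\mathbb E[b_k^{\mathsf T}Y\Phi_ky_k]\le\Big(\int_{kh}^{(k+1)h}\mathbb E|\xi|^2\Big)^{1/2}\Big(\mathbb E\big[|Y\Phi_ky_k-\Phi_ka_k|^2+a_k^{\mathsf T}M_ha_k\big]\Big)^{1/2}.$$
Since $\mathcal T_h(I)+M_h=I$, the last expectation equals
$$\mathbb E\big[y_k^{\mathsf T}\mathcal T_h(Y^2)y_k-2a_k^{\mathsf T}\mathcal T_h(Y)y_k+|a_k|^2\big]=\mathbb E[y_k^{\mathsf T}\Gamma y_k].$$
By Lemmas 3.4(b) and 3.5(b), the quantity (15) is therefore at most
$$2\|\xi\|_2\,\mathcal N(y)^{1/2}+\|Y\|\,\|\xi\|_2^2\le24\sqrt{(J+2)(V+h^2)}\;\|\xi\|_2^2 .$$

**Estimate of the second part.** Lemmas 3.4(c) and 3.5(a) give
$$(1-e^{-\alpha h})\sum_k\mathbb E[y_k^{\mathsf T}Yy_k]\le(8\alpha\ell+4\alpha h+8\varepsilon)\|\xi\|_2^2\le(0.012+8\varepsilon)\|\xi\|_2^2 .$$

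**Choice of the frequency.** Suppose that
$$(J+2)(V+h^2)\le10^{-6},\qquad\varepsilon\le10^{-3}.\tag{16}$$
Then $h\le10^{-3}$, and the last two terms of (14) add up to at most $0.178\|\xi\|_2^2$. Thus (13) holds.

On $[f_0,2f_0]$ we have $2^J<4000f_0d^3$, so $J+2\le14\log_2(2df_0)$. By Markov's inequality, Lemma 3.4(a) and (9), the set on which (16) fails has measure at most
$$56\cdot10^6\,d\log_2(2df_0)+4\cdot10^3d\le10^8\,d\log(2df_0).\qquad◇$$

### 3.4. Stabilization

We now turn (13) into a feedback gain. The link is that the costate of a linear-quadratic problem with periodic impulses is a loop.

**Proposition 3.7.** *If all loops satisfy (13), then the frequency $f$ is stabilizing.*

*Proof.* For $P\succeq0$, define
$$\mathcal J(P)=P(I+\Pi P)^{-1},\qquad\mathcal F_t(P)=e^{t\mathcal C^*}(P)+\int_0^te^{s\mathcal C^*}(I)\,ds .$$
We have
$$z^{\mathsf T}\mathcal J(P)z=\min_v\big\{|v|^2+(z+\Pi v)^{\mathsf T}P(z+\Pi v)\big\},\tag{17}$$
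and the minimizer satisfies $z+\Pi v=(I+\Pi P)^{-1}z$. Both maps preserve the order, so the sequence
$$P_0=0,\qquad P_{j+1}=\mathcal F_h(\mathcal J(P_j))\tag{18}$$
is nondecreasing.

**Proof that the sequence is bounded.** Fix $T=Kh$ with $K$ a positive integer. On $(kh,(k+1)h]$, for $0\le k<K$, set
$$P(t)=\mathcal F_{(k+1)h-t}(\mathcal J(P_{K-k-1})).$$
Then $\dot P+\mathcal C^*(P)+I=0$ between the sampling instants, $P(kh^+)=P_{K-k}$ and $P(T)=0$. With $W'$ an independent $d$-dimensional Wiener process, let
$$dz=A_0z\,dt+\sum_{i=1}^NA_iz\,dW_i+dW',\qquad z(0)=0,\qquad z(kh^+)=(I+\Pi P_{K-k})^{-1}z(kh).$$

The process $y=Pz$ is continuous and vanishes at $0$ and $T$. Moreover, $z(kh^+)=z(kh)-\Pi y_k$, so $z^{\mathsf T}Pz$ decreases by $|\Pi y_k|^2$ at time $kh$. Itô's formula gives
$$\int_0^T\mathbb E|z|^2+\sum_k\mathbb E|\Pi y_k|^2=\int_0^T\operatorname{tr}P\tag{19}$$
and
$$dy=-\Big(A_0^{\mathsf T}y+\sum_iA_i^{\mathsf T}PA_iz+z\Big)dt+\sum_iPA_iz\,dW_i+P\,dW' .$$

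Since $-A_0^{\mathsf T}-\sum_iA_i^{\mathsf T}A_i=F+R-\Pi$, this is equation (6) with
$$\xi_0=R^{-1/2}\big(z-(R-\Pi)y\big),\qquad\xi_i=PA_iz-A_iy\quad(1\le i\le N),$$
and with the columns of $P$ as the inputs associated with $W'$. Extended by zero, $(y,\xi)$ is a loop. Its output is $\zeta=R^{-1/2}(\Pi y+z)$.

The inequality $\Pi\preceq R$ implies $\|R^{-1/2}\Pi\|\le1$. Therefore
$$\|\xi\|_2^2=\|\zeta\|_2^2\le2\|\Pi y\|_2^2+2\|R^{-1}\|\int_0^T\mathbb E|z|^2 .$$
Insert (13), absorb the term $\frac12\|\xi\|_2^2$ and use (19). With $\kappa=16h+4\|R^{-1}\|$, we obtain
$$\int_0^T\operatorname{tr}(P^2)\le\|\xi\|_2^2\le\kappa\int_0^T\operatorname{tr}P .$$
The Cauchy–Schwarz inequality then gives $\int_0^T\operatorname{tr}P\le\kappa\,d\,T$.

For $t\in(kh,(k+1)h]$, we have $P_{K-k}=\mathcal F_{t-kh}(P(t))$. Hence $\operatorname{tr}P_{K-k}\le\kappa'(1+\operatorname{tr}P(t))$, with $\kappa'$ independent of $K$ and $k$. The nondecreasing sequence $\operatorname{tr}P_j$ thus has bounded Cesàro means, so it is bounded.

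**Construction of the gain.** The limit $P_\infty$ of (18) is a positive definite fixed point. Let $\Theta=(I+\Pi P_\infty)^{-1}$. Since $\Theta-I=-\Pi P_\infty\Theta$, there is a $G$ with $\Theta=I+EG$. By (17), $\mathcal J(P_\infty)\succeq\mathcal D_G^*(P_\infty)$. It follows that $P_\infty\succ e^{h\mathcal C^*}(\mathcal D_G^*(P_\infty))$, and Proposition 2.1(b) applies. ◇

**Theorem 3.8 (Main result).** *There are absolute constants $C_0$ and $C_1$ such that the following statements hold whenever the system (4) on $\mathbb S^d$ is Poisson stabilizable with rate $\lambda$.*

*(a) For every $f_0\ge\lambda$, the frequencies in $[f_0,2f_0]$ that are not stabilizing have measure at most*
$$C_0\,\lambda d\log(2df_0/\lambda).$$

*(b) If $f_0\ge C_1\lambda d\log(2d)$, the stabilizing frequencies in $[f_0,2f_0]$ have measure at least $f_0/2$.*

*Proof.* Rescale time so that $\lambda=1$. Statement (a) follows from Proposition 3.2, Theorem 3.6 and Proposition 3.7. If $f_0=x\,d\log(2d)$ with $x\ge2$, the bound in (a) is at most $C_0f_0(3+2\log x)/x$. This is at most $f_0/2$ once $x$ exceeds an absolute constant. ◇

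The factor $d$ comes from the equal spacing of the impulses. Deterministic schedules in general lose nothing, as the following elementary observation shows.

**Proposition 3.9.** *If $\mathcal C+\lambda(\mathcal D_G-\mathcal I)$ is Hurwitz stable, then the same gain exponentially stabilizes (4) for some periodically repeated finite pattern of impulses with average frequency at most $\lambda$.*

*Proof.* By continuity, H ur witz stability holds for some rate $\lambda'<\lambda$. Let $\mathcal U_T$ be the transition operator of (4) on $[0,T]$ under Poissonian impulses with rate $\lambda'$. Then $\mathbb E\operatorname{tr}\mathcal U_T(I)\to0$, while the probability of having at most $\lambda T$ impulses tends to one. For large $T$, some realization therefore has at most $\lambda T$ impulses and satisfies $\operatorname{tr}\mathcal U_T^*(I)<1$. For this realization $\mathcal U_T^*(I)\prec I$, and it suffices to repeat it. ◇

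## 4. Applications

We first apply Theorem 3.8 to the plant (1) and to its Markov jump version. We then exhibit plants for which the dependence on the dimension is attained up to the logarithm.

### 4.1. Sampled-data stochastic LTI systems

As in [1], we use the control law
$$u(t)=K_1x(t_k)+K_2u(t_k),\qquad t\in(t_k,t_{k+1}].\tag{20}$$
Given the sampling instants, the second-order moment of $(x,u)$ obeys (4), with the matrices
$$\bar A_i=\begin{bmatrix}A_i&B_i\\0&0\end{bmatrix},\qquad E=\begin{bmatrix}0\\I_m\end{bmatrix},\qquad G=\begin{bmatrix}K_1&K_2-I_m\end{bmatrix}.$$
Poissonian sampling instants are assumed independent of the noise, and mean-square stability includes the expectation over them.

**Theorem 4.1.** *Let $\eta\ge0$. Assume that, under Poissonian sampling with rate $\lambda$, some law (20) makes $\mathbb E[|x|^2+|u|^2]$ decay at an exponential rate larger than $\eta$. Then the conclusions of Theorem 3.8 hold with $d=2n$, where a frequency is counted as stabilizing only if some law (20) achieves a decay rate larger than $\eta$ at that frequency.*

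*Proof.* Replacing $\bar A_0$ by $\bar A_0+\frac\eta2I$ turns the decay requirement into stability. Theorem 3.8 then gives the result with $d=n+m$, which suffices if $m\le n$.

Suppose that $m>n$. The jump matrix in Proposition 3.2 annihilates the range of $E$, so the Poissonian controller can be chosen with $K_2=0$. Let $\mathcal V\subset\mathbb R^m$ be an $n$-dimensional subspace containing the range of $K_1$. The space $\mathbb R^n\times\mathcal V$ is invariant under the flow and the jumps. The system restricted to this space is therefore Poisson stabilizable with rate $\lambda$.

Apply Theorem 3.8 to this restriction, for which $d=2n$. Extend each resulting gain $K_2$ by zero on $\mathcal V^\perp$. The full state then enters $\mathbb R^n\times\mathcal V$ at the first sampling instant and decays at the required rate. ◇

### 4.2. Sampled-data Markov jump linear systems

Let the matrices in (1) depend on a time-homogeneous Markov chain $\sigma$ with $L$ modes and transition rates $\pi_{ij}$, independent of the noise and the sampling. The gains in (20) may depend on $\sigma(t_k)$.

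**Corollary 4.2.** *If this plant is mean-square stabilizable by Poissonian sampling with rate $\lambda$, then the conclusions of Theorem 3.8 hold, for mode-dependent gains, with $d=L(n+m)$.*

*Proof.* As in [1, Section 3.5.3], collect the moments associated with the modes in a block-diagonal matrix. Its generator has the form (3), with drift $\operatorname{diag}_i(\bar A_{0,i}+\frac{\pi_{ii}}2I)$. The noise matrices are $\operatorname{diag}_i(\bar A_{l,i})$ for $1\le l\le N$, and $\sqrt{\pi_{ij}}\,e_je_i^{\mathsf T}\otimes I$ for $i\ne j$. The input matrix is $I_L\otimes E$.

All the operators and their adjoints preserve block-diagonal matrices. The Lyapunov matrix and the change of coordinates in Proposition 3.2 can therefore be chosen block-diagonal. The matrices $\Pi$, $P_j$ and $\Theta$ are then block-diagonal as well, so the gain in Proposition 3.7 can be chosen to be a mode-dependent gain. ◇

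### 4.3. A class of stochastic oscillators with a common input

Identify $\mathbb C$ with $\mathbb R^2$. Given distinct positive integers $a_1,\dots,a_q$ and $\omega>0$, consider the single-input plant of order $2q$
$$dx_j=\mathrm i\omega a_j(x_j+u)\,dt+(x_j+u)\,dW_j,\qquad x_j\in\mathbb C,\quad u\in\mathbb R .\tag{21}$$
Set $s_j=x_j+u$. Between sampling instants, $ds_j=\mathrm i\omega a_js_j\,dt+s_j\,dW_j$. An update of the input adds the same real number to $u$ and to all the $s_j$.

**Lemma 4.3.** *The following statements hold.*

*(a) If $\lambda>2q+2$ and $\omega$ is large enough, then the law*
$$u=-\frac1{q+1}\sum_j\operatorname{Re}x_j(t_k)$$
*stabilizes (21) in mean square under Poissonian sampling with rate $\lambda$.*

*(b) Consider a deterministic $T$-periodic schedule with $b\ge1$ samples per period. Assume that $b+1$ of the oscillators satisfy*
$$\omega a_j=\omega_0+\frac{2\pi k_j}T+\delta_j,\qquad k_j\in\mathbb Z,\qquad|\delta_j|\le\frac1{b+1},$$
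*for a common $\omega_0\in\mathbb R$. Then, for some initial condition, no adapted square-integrable input held constant between samples drives $(x,u)$ to zero in mean square.*

*Proof.* **Proof of statement (a).** Use the coordinates $z=(s_1,\dots,s_q,u)$. The law corresponds to the jump matrix $I-\Pi$, where
$$|\Pi z|^2=\frac1{q+1}\Big(u+\sum_j\operatorname{Re}s_j\Big)^2 .$$
Let $\mathcal R=\lambda\int_0^\infty e^{-\lambda t}e^{t\mathcal C^*}dt$. Along the flow, $u$ is constant and $\mathbb E|s_j|^2$ grows like $e^t$. The expectations of $us_j$, of $s_js_l$, and of $s_j\bar s_l$ with $j\ne l$ are exponentials of growth rate at most one. Their angular frequencies are nonzero multiples of $\omega$. Hence
$$z^{\mathsf T}\mathcal R(I-\Pi)z=\frac q{q+1}u^2+\frac\lambda{\lambda-1}\cdot\frac{2q+1}{2q+2}\sum_j|s_j|^2+O(\omega^{-1})|z|^2 .$$
Both coefficients are smaller than one. For large $\omega$ and small $\delta>0$, the matrix $P=\mathcal R(I-\Pi+\delta I)$ thus satisfies $0\prec P\preceq I$. It follows that
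$$\mathcal C^*(P)+\lambda\big((I-\Pi)P(I-\Pi)-P\big)\preceq-\lambda\delta I,$$
and Proposition 2.1(a) applies.

**Proof of statement (b).** All sums below range over the $b+1$ selected oscillators. Choose a nonzero vector $(c_j)$ solving the $b$ equations
$$\sum_jc_je^{-2\pi\mathrm ik_jt_k/T}=0,$$
one for each sampling instant $t_k$ in a period. Define $v_j=c_je^{-\mathrm i(\omega a_j-\delta_j)t}s_j$. By construction, no update of the input changes $\sum_jv_j$.

Between the samples, $dv_j=\mathrm i\delta_jv_j\,dt+v_j\,dW_j$, and so
$$\frac d{dt}\mathbb E\Big|\sum_jv_j\Big|^2=\mathbb E\Big[\sum_j|v_j|^2+\mathrm i\sum_{j,l}(\delta_j-\delta_l)v_j\bar v_l\Big].$$
With $\delta=(\delta_j)$, the skew-symmetric matrix $\delta\mathbf 1^{\mathsf T}-\mathbf 1\delta^{\mathsf T}$ has norm at most $|\delta|\,|\mathbf 1|\le1$. The derivative is therefore nonnegative. Any initial condition with $\sum_jv_j(0)\ne0$ has the stated property. ◇

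**Theorem 4.4.** *The following statements hold for every integer $p\ge1$.*

*(a) There is a single-input plant (1) of order $n=4p$ that is mean-square stabilizable by Poissonian sampling with rate $\lambda=4(p+1)$, but not by periodic sampling at any frequency*
$$f\le\frac{p(p+1)}{2\pi}=\frac{n\lambda}{32\pi}.$$

*(b) For every integer $b\ge1$, there is a plant (1) of order $n=2p(b+1)$, with $p$ inputs, that is mean-square stabilizable by Poissonian sampling with rate $\lambda=2b+5$. It is not mean-square stabilizable under any periodic schedule having at most $b$ samples per period and average frequency at most*
$$\frac{n\lambda}{7\pi(b+1)^3}.$$

*The impossibility statements cover all adapted square-integrable inputs held constant between samples.*

*Proof.* We use Dirichlet's approximation theorem. For $T>0$ and an integer $Q\ge2$, there are integers $1\le k<Q$ and $l$ such that
$$k\omega=\frac{2\pi l}T+\delta,\qquad|\delta|\le\frac{2\pi}{QT}.\tag{22}$$

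**Proof of statement (a).** Take (21) with $q=2p$ and
$$\{a_j\}=\{1,\dots,p\}\cup\{2p,3p,\dots,(p+1)p\}.$$
Lemma 4.3(a) applies for large $\omega$.

Every positive integer smaller than $Q=p(p+1)$ is a difference of two of the $a_j$. If $f\le Q/(2\pi)$, then (22) with $T=h$ gives $|\delta|\le1$. The two oscillators whose indices $a_j$ differ by $k$ satisfy the hypothesis of Lemma 4.3(b), with $b=1$ and $\delta_j=\pm\delta/2$.

**Proof of statement (b).** Take $p$ decoupled copies of (21), each with its own input and all with the same sampling instants. In the $k$-th copy, let $q=b+1$ and $a_j=jk$. For large $\omega$, Lemma 4.3(a) applies to every copy.

Consider a $T$-periodic schedule with $1\le b'\le b$ samples per period and
$$\frac{b'}T\le\frac{n\lambda}{7\pi(b+1)^3}\le\frac{p+1}{\pi(b+1)}.$$
Choose $k$ by (22), with $Q=p+1$. For $1\le j\le b'+1$,
$$jk\omega=\Big(\frac{b'}2+1\Big)\delta+\frac{2\pi jl}T+\delta_j,\qquad|\delta_j|\le\frac{b'|\delta|}2\le\frac{\pi b'}{(p+1)T}\le\frac1{b'+1}.$$
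Lemma 4.3(b) therefore applies to the $k$-th copy. ◇

**Corollary 4.5.** *There is an absolute constant $C$ such that, for all $n\ge1$,*
$$\frac{\lfloor n/4\rfloor}{8\pi}\le\chi(n)\le Cn\log(2n).$$

*Proof.* The upper bound follows from Theorem 4.1. The lower bound is trivial for $n<4$. Otherwise, take the plant of Theorem 4.4(a) with $p=\lfloor n/4\rfloor$ and add decoupled stable states to reach the order $n$. This plant has $\lambda_\star\ge1$, because no sample occurs in $[0,t]$ with probability $e^{-\lambda t}$, and on this event the second-order moment grows like $e^t$. ◇

An exceptional set is unavoidable in Theorem 3.8, even at very high frequencies. For $p=1$, the plant of Theorem 4.4(a) is Poisson stabilizable with rate $8$ for all large $\omega$, whereas Lemma 4.3(b) excludes the frequency $\omega/(2\pi)$.

## 5. Concluding statements and future works

For linear time-invariant plants of order $n$ with multiplicative noise and sampled-data state feedback, the largest ratio between the critical periodic frequency and the critical Poissonian rate grows at least like $n$ and at most like $n\log n$. A Poissonian design thus guarantees that most frequencies, in every sufficiently high octave, admit a periodic design with the same guaranteed decay rate. How high the octave must be depends only on the Poissonian rate and the order of the plant.

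We do not know whether the logarithm is necessary. It enters only through the decomposition (12). It also remains to determine how the loss decreases with the number of samples per period, between the regimes of Theorem 4.4(b) and Proposition 3.9. Output feedback and time-varying plants are not covered by the present arguments.
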